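\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{corollary}{Corollary}[lemma]

\title{A short proof of selection error control for\\
simulation-calibration testing in Lasso regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Pluntz, Dalmasso, Tubert-Bitter and Ahmed on the
simulation-calibration test, which decides whether to select the first variable entering the Lasso
path outside a given set $A$. In a Gaussian linear model whose inactive variables are orthogonal to
the others, the test at level $\alpha$ with $N$ simulations selects a false positive with probability
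at most $\alpha+(1-\alpha)/(N+1)$, even if $A$ misses some active variables.

The original proof studies distributions conditional on the estimated parameters of the restricted
model. We remove this conditioning by dividing by the norm of the residuals, after which the test is
dominated by one whose threshold is independent of the data. Two elementary facts then suffice: a
centered ball has at least as much Gaussian mass as its translates, and the ranks of i.i.d.\
variables are identically distributed. The proof is self-contained and adds no assumption.
\end{abstract}

\section{Introduction}

When a regression has many candidate variables, the Lasso \citep{tibshirani} ranks them by their
order of entry as the regularization parameter $\lambda$ decreases. Deciding whether to keep the next
variable calls for a significance test. The tests of \citet{lockhart} and \citet{fithian} take as
their null hypothesis that no active variable remains to be found. This leaves a risk open: the null
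hypothesis may be false, and rightly rejected, although the next variable is inactive.

\citet{pluntz} control this risk for their simulation-calibration test. The test compares the
$\lambda$ at which a first variable enters outside a set $A$ with its counterparts for simulated
responses, adjusted to have the same fit on $A$ and the same residual variance as the data. Their
``extended theorem'' bounds the probability of selecting an inactive variable under an orthogonality
condition. Their proof, the only one we know of, is conditional on the estimated parameters. It
establishes a monotone likelihood ratio property, shows that this property survives the conditioning,
and deduces a coupling of the conditional residual vectors. This controls an exact conditional
p-value. Further lemmas, on the distribution of the calibrated responses and on binomial mixtures,
carry the control over to the Monte Carlo p-value.

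\citet{shah} obtain exact Monte Carlo tests from the fact that least squares residuals, once divided
by their norm, have a parameter-free null distribution. The same fact underlies the rotation tests of
\citet{langsrud}, the max-$t$ test of \citet{buja} and the Monte Carlo maximum test of
\citet{yuzbasi}. These guarantees concern a restricted model which is correct.

We borrow this scaling and use it when the restricted model is wrong. The Lasso statistic cannot in
general be computed from the scaled residuals. However, it has a lower bound which is proportional to
the norm of the residuals, and which is attained whenever an inactive variable is selected. Since
calibration gives all the responses the same residual norm, that norm cancels. Only an unconditional
comparison is left, and the exact conditional p-value is never needed.

The lower bound (lemma \ref{lasso}) appears in the proof of Pluntz et al., as does the idea of
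comparing with a response free of omitted signal. Our other two lemmas are classical in substance.
Lemma \ref{ball} rests on the easiest case of the inequality of \citet{anderson}; stochastic
orderings of this kind are used for orthogonal saturated designs by \citet{voss}. Lemma \ref{rank} is
the rank argument for Monte Carlo tests \citep{dwass,barnard}. We prove all three.

Section \ref{problem} sets the notations and section \ref{algo} recalls the test. Section
\ref{properties} proves the three lemmas, and section \ref{main} deduces the theorem. Section
\ref{discussion} discusses the proof and the assumptions.

\section{Problem statement and notations}\label{problem}

The covariate matrix $X\in\mathbb{R}^{n\times p}$ is fixed, with columns $X_1,\dots,X_p$, and
$\mathbf{1}$ denotes the vector of ones. The response is
$$Y=\mu+\epsilon,\qquad \mu=\beta_0\mathbf{1}+X\beta,\qquad
\epsilon\sim\mathcal{N}(0,\sigma^2I_n),\qquad\sigma>0.$$
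For $y\in\mathbb{R}^n$, the Lasso estimate $\hat\beta(\lambda,y)$ is the component $b$ of a minimizer
$(b_0,b)$ of
\begin{equation}\label{objective}
\tfrac12\|y-b_0\mathbf{1}-Xb\|^2+\lambda\|b\|_1 .
\end{equation}
If there are several minimizers, any measurable choice is allowed. Fix $A\subset\{1,\dots,p\}$ with
non-empty complement. With the convention $\sup\emptyset=0$, the entry point of variable $j$ and the
first entry point outside $A$ are
$$\tau_j(y)=\sup\{\lambda\ge0:\hat\beta_j(\lambda,y)\ne0\},\qquad
\lambda_A(y)=\max_{j\notin A}\tau_j(y).$$
The hypothesis $H_0(A)$ says that $\beta_j=0$ for all $j\notin A$.

As in \citet{pluntz}, the design matrix $X_A$ of the model restricted to $A$ consists of $\mathbf{1}$
and the columns $X_j$, $j\in A$. Let $P$ be the orthogonal projector onto the orthogonal complement
of its column space. The least squares fit of $y$ in this model is $(I-P)y$, the residual vector is
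$Py$, and the estimated standard deviation is $\|Py\|/\sqrt n$. The test is only defined if $P\ne0$,
which we assume.

\section{Simulation-calibration algorithm}\label{algo}

In these notations, the test of Pluntz et al.\ reads as follows.

\begin{algorithm}[Test at level $0\le\alpha\le1$ with $N\ge1$ simulations]\label{test}
Given the response $y$:
\begin{enumerate}
\item Draw $Z_1,\dots,Z_N$ i.i.d.\ $\mathcal{N}(0,I_n)$, independently of the data.
\item Form the calibrated responses
\begin{equation}\label{calibrated}
y^{(l)}=(I-P)y+\|Py\|\,\frac{PZ_l}{\|PZ_l\|},\qquad l=1,\dots,N.
\end{equation}
\item Compute $\widehat{p_A}(y)=\frac1N\,\#\{l:\lambda_A(y^{(l)})\ge\lambda_A(y)\}$.
\item If $\widehat{p_A}(y)\le\alpha$, reject $H_0(A)$ and select every $j\notin A$ such that
$\tau_j(y)=\lambda_A(y)$.
\end{enumerate}
\end{algorithm}

The original description simulates $y^{sim}=X_A\beta_A^{sim}+\sigma^{sim}Z_l$, rescales its residuals
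to the norm $\|Py\|$ and adds them to the fit of $y$. Since $Py^{sim}=\sigma^{sim}PZ_l$, this gives
\eqref{calibrated} for any $\beta_A^{sim}$ and $\sigma^{sim}>0$, including choices which depend on
$y$. The vectors $PY$, $P\epsilon$ and $PZ_l$ are almost surely non-zero, so we may divide by their
norms.

\section{Properties of the inactive variables}\label{properties}

Let $\{1,\dots,p\}=A\cup B\cup C$ be a partition, where $C$ is a set of inactive variables and the
coefficients on $A$ and $B$ are arbitrary. The assumption of the theorem is
\begin{equation}\label{orth}
\beta_j=0\ \text{ for all }j\in C,\qquad X_C^TX_{A\cup B}=0 .
\end{equation}
Here $X_C$ has columns $X_j$, $j\in C$, while $X_{A\cup B}$ contains $X_A$, hence the column
$\mathbf{1}$. It follows that $X_C^T\mu=0$ and $X_C^TP=X_C^T$. For $C\neq\emptyset$, define
$$T(y)=\max_{j\in C}|X_j^Ty|,\qquad S(y)=\frac{T(y)}{\|Py\|}.$$

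\subsection{Entry point for a given response vector}

The first variable of $C$ enters the Lasso path at $T(y)$:

\begin{lemma}\label{lasso}
Under \eqref{orth}, $\max_{j\in C}\tau_j(y)=T(y)$ for all $y\in\mathbb{R}^n$. In particular,
$\lambda_A(y)\ge T(y)$.
\end{lemma}

\begin{proof}
By orthogonality, the objective \eqref{objective} is the sum of a term which does not involve
$b_C=(b_j)_{j\in C}$ and of
$$g(b_C)=\tfrac12\|X_Cb_C\|^2-b_C^TX_C^Ty+\lambda\|b_C\|_1 .$$
So $\hat\beta_C(\lambda,y)$ minimizes $g$, and $g(0)=0$. If $\lambda>T(y)$, then
$g(b_C)\ge(\lambda-T(y))\|b_C\|_1>0$ for $b_C\ne0$, hence $\hat\beta_C(\lambda,y)=0$. If
$\lambda<T(y)$, choose $j\in C$ with $|X_j^Ty|>\lambda$. A small $b_j$ of the sign of $X_j^Ty$, the
other coordinates being zero, makes $g$ negative, hence $\hat\beta_C(\lambda,y)\ne0$.
\end{proof}

\subsection{Distribution for a random response vector}

The active variables missing from $A$ affect only the denominator of $S$, and they make $S$
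stochastically smaller:

\begin{lemma}\label{ball}
Under \eqref{orth}, $\Pr(S(Y)>t)\le\Pr(S(\epsilon)>t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Write $P=H+Q$, where $H$ is the orthogonal projector onto the column space of $X_C$, and $Q$ is that
onto its orthogonal complement $L$ in the range of $P$. We have $HY=H\epsilon$, and $T(y)=T(Hy)$ for
all $y$. The Gaussian vectors $H\epsilon$ and $Q\epsilon$ are independent, so we may fix
$H\epsilon=h$. The set
$$K=\bigl\{v\in L:\ t^2\,(\|h\|^2+\|v\|^2)<T(h)^2\bigr\}$$
and its translate $K'=K-Q\mu$ satisfy
$$S(\epsilon)>t\iff Q\epsilon\in K,\qquad\qquad S(Y)>t\iff Q\epsilon\in K'.$$
If $K$ is empty or equal to $L$, then $K'=K$. Otherwise $K$ is a ball centered at $0$. The sets
$K'\setminus K$ and $K\setminus K'$ then have the same volume in $L$, and the density of $Q\epsilon$,
a decreasing function of the norm, is smaller outside $K$ than inside. Thus
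$\Pr(Q\epsilon\in K')\le\Pr(Q\epsilon\in K)$.
\end{proof}

\subsection{Rank among simulated values}

The last lemma is a counting argument, which allows ties.

\begin{lemma}\label{rank}
If $V_0,\dots,V_N$ are i.i.d.\ real random variables and $k\in\{0,\dots,N\}$, then
$$\Pr\bigl(\#\{l\ge1:V_l\ge V_0\}\le k\bigr)\le\frac{k+1}{N+1}.$$
\end{lemma}

\begin{proof}
Let $J$ be the set of indices $i$ such that $\#\{l\ne i:V_l\ge V_i\}\le k$. If $i$ minimizes $V_i$
over $J$, this count includes all the other elements of $J$, so $|J|\le k+1$. By symmetry,
$(N+1)\Pr(0\in J)=\mathrm{E}|J|\le k+1$.
\end{proof}

Although we will not use it, the type I error control of Pluntz et al.\ follows at once.

\begin{corollary}
Under $H_0(A)$, with no orthogonality assumption,
$\Pr(\widehat{p_A}(Y)\le\alpha)\le\frac{\lfloor\alpha N\rfloor+1}{N+1}$.
\end{corollary}

\begin{proof}
Here $PY=P\epsilon$, so $Y$ itself is given by \eqref{calibrated} with $y=Y$ and $\epsilon$ in place
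of $Z_l$. The direction $P\epsilon/\|P\epsilon\|$ is distributed as $PZ_l/\|PZ_l\|$ and is
independent of the pair $((I-P)Y,\|PY\|)$. Given this pair,
$\lambda_A(Y),\lambda_A(Y^{(1)}),\dots,\lambda_A(Y^{(N)})$ are therefore i.i.d., and lemma
\ref{rank} applies.
\end{proof}

\section{Control of the selection error}\label{main}

\subsection{Statement of the theorem}

\begin{theorem}[\citealp{pluntz}]
Under \eqref{orth}, the probability that algorithm \ref{test}, applied to $Y$, selects a variable of
$C$ is at most
$$\frac{\lfloor\alpha N\rfloor+1}{N+1}\ \le\ \alpha+\frac{1-\alpha}{N+1}.$$
\end{theorem}

\subsection{Proof of the theorem}

\begin{proof}
Let $k=\lfloor\alpha N\rfloor$. We may assume $k<N$ and $C\ne\emptyset$, the other cases being
trivial. Let $t$ be the $(k+1)$-th largest of $S(Z_1),\dots,S(Z_N)$. It is independent of
$\epsilon$, and a number $s$ exceeds $t$ if and only if $\#\{l:S(Z_l)\ge s\}\le k$.

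Suppose that a variable of $C$ is selected. Lemma \ref{lasso}, formula \eqref{calibrated} and
$X_C^TP=X_C^T$ give
$$\lambda_A(Y)=T(Y)=\|PY\|\,S(Y),\qquad\qquad
\lambda_A(Y^{(l)})\ge T(Y^{(l)})=\|PY\|\,S(Z_l).$$
So every $l$ with $S(Z_l)\ge S(Y)$ is counted in $N\widehat{p_A}(Y)$, which is at most $k$ because
the test rejects. Hence $S(Y)>t$. We conclude that
$$\Pr(\text{a variable of $C$ is selected})\ \le\ \Pr(S(Y)>t)\ \le\ \Pr(S(\epsilon)>t)\ \le\
\frac{k+1}{N+1}.$$
The second inequality is lemma \ref{ball}, averaged over $t$. The third is lemma \ref{rank}: since
$S$ is scale-invariant, $S(\epsilon),S(Z_1),\dots,S(Z_N)$ are i.i.d.
\end{proof}

\section{Discussion}\label{discussion}

We have proved the extended theorem of \citet{pluntz} without determining the distribution of the
response given the estimated parameters. The difficulty in their argument comes from conditioning on
the residual variance. Stochastic dominance is not preserved by this conditioning, which is why they
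need monotone likelihood ratios and a coupling. In our proof the residual variance cancels, the
threshold $t$ depends on the simulations alone, and an unconditional comparison is enough. Working
with $t$ directly also removes the passage from an exact p-value to its estimate. No continuity or
uniqueness of the Lasso path is used, and several variables may enter at the same point.

The bound is attained. Take $B=\emptyset$, let $C$ index a single non-zero column, and let $P$ have
rank at least $2$. Then $\lambda_A=T$, $S(Y)=S(\epsilon)$, and $S(\epsilon)$ has a continuous
distribution, so the three inequalities which end the proof are equalities. If $\alpha N$ is an
integer, the probability of a false positive is exactly $\alpha+(1-\alpha)/(N+1)$. The words ``less
than'' in the original statement thus mean ``at most'', in agreement with the conclusion of the
original proof.

We have kept the original convention that $X_A$ contains the intercept column, so that \eqref{orth}
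includes $X_C^T\mathbf{1}=0$. This is automatic for centered covariates, and it cannot be dropped. Let
$v\perp\mathbf{1}$ with $\|v\|^2=n\ge3$, and take $A=\emptyset$, $X_1=v+\mathbf{1}$,
$X_2=2(v-\mathbf{1})$ and $\beta_2=0$. Then $X_1^TX_2=0$, but the centered columns are $v$ and $2v$.
For $\lambda>0$ the Lasso uses only variable $2$, and $\lambda_A(y)=2|v^Ty|$. As
$\beta_1\to\infty$, the direction of $PY$ tends to that of $v$, so the inactive variable is selected
with probability tending to $1$.

Finally, as in the original theorem, the set $A$ is fixed in advance and the noise is Gaussian. We
make no claim about a set $A$ chosen from the same data, nor about generalized linear models. On the
other hand, the proof uses the mean only through $X_C^T\mu=0$. The theorem therefore holds for every
mean vector orthogonal to the variables of $C$, whether or not it is linear in the covariates.

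\begin{thebibliography}{99}

\bibitem[Anderson(1955)]{anderson}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and
some probability inequalities. \emph{Proceedings of the American Mathematical Society}, 6, 170--176.

\bibitem[Barnard(1963)]{barnard}
Barnard, G.~A. (1963). Discussion of ``The spectral analysis of point processes'' by M.~S. Bartlett.
\emph{Journal of the Royal Statistical Society, Series B}, 25, 294.

\bibitem[Buja and Brown(2014)]{buja}
Buja, A. and Brown, L. (2014). Discussion: ``A significance test for the lasso''.
\emph{Annals of Statistics}, 42, 509--517.

\bibitem[Dwass(1957)]{dwass}
Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses.
\emph{Annals of Mathematical Statistics}, 28, 181--187.

\bibitem[Fithian et~al.(2015)]{fithian}
Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R.~J. (2015). Selective sequential model
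selection. arXiv:1512.02565.

\bibitem[Langsrud(2005)]{langsrud}
Langsrud, {\O}. (2005). Rotation tests. \emph{Statistics and Computing}, 15, 53--60.

\bibitem[Lockhart et~al.(2014)]{lockhart}
Lockhart, R., Taylor, J., Tibshirani, R.~J. and Tibshirani, R. (2014). A significance test for the
lasso. \emph{Annals of Statistics}, 42, 413--468.

\bibitem[Pluntz et~al.(2024)]{pluntz}
Pluntz, M., Dalmasso, C., Tubert-Bitter, P. and Ahmed, I. (2024). Simulation-calibration testing for
inference in Lasso regressions. arXiv:2409.02269.

\bibitem[Shah and B\"uhlmann(2018)]{shah}
Shah, R.~D. and B\"uhlmann, P. (2018). Goodness-of-fit tests for high dimensional linear models.
\emph{Journal of the Royal Statistical Society, Series B}, 80, 113--135.

\bibitem[Tibshirani(1996)]{tibshirani}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B}, 58, 267--288.

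\bibitem[Voss and Wang(1999)]{voss}
Voss, D.~T. and Wang, W. (1999). Simultaneous confidence intervals in the analysis of orthogonal
saturated designs. \emph{Journal of Statistical Planning and Inference}, 81, 383--392.

\bibitem[Y\"uzba\c{s}{\i}(2026)]{yuzbasi}
Y\"uzba\c{s}{\i}, B. (2026). Max-test-calibrated Stein shrinkage with honest submodel selection in
ultra-high-dimensional regression. arXiv:2609.23070.

\end{thebibliography}

\end{document}
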